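\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{The MM Algorithm for Variance Components\\ Can Be Exponentially Slower than EM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minorization-maximization (MM) algorithm of Zhou, Hu, Zhou and Lange was proposed as a faster alternative to EM for variance components models with positive definite kernels. We ask how far this comparison can be strengthened. Locally it holds in full: with $m\ge2$ components, the linear rate of MM at a nondegenerate interior maximum is never worse than that of EM. Globally it can fail by an exponential factor. For every large $m$ we construct a correctly specified, identifiable model with $m$ positive definite diagonal kernels, whose sample size, diagonal entries, and true variance components are bounded above and below by powers of $m$. With high probability its likelihood has a single KKT point, to which both algorithms converge from the all-ones start. EM comes within $\delta\le1$ of the maximum log-likelihood in $\mathrm{poly}(m)/\delta$ iterations. After $2^m$ iterations, MM still falls short by a multiple of $\ln m$ per observation. The lower bound persists if the square root in the MM update is replaced by any fixed positive power.
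\end{abstract}

\section{Introduction}

Variance components are usually estimated by iteration, and each iteration requires the inversion of a large covariance matrix. The number of iterations therefore governs the cost of a fit. Consider an $n\times1$ response $y\sim N(0,\Omega)$ with
\[
\Omega=\sum_{i=1}^m\theta_iV_i,
\]
where the kernels $V_i$ are known and the $\theta_i=\sigma_i^2$ are nonnegative. Restricted maximum likelihood reduces a model with fixed effects to this form. All kernels in this paper are positive definite. The log-likelihood is
\[
L(\theta)=-\tfrac12\ln\det\Omega-\tfrac12y^T\Omega^{-1}y .
\]

The classical monotone method for maximizing $L$ is EM \citep{DLR}. \citet{ZHZL} derived a multiplicative MM update with the same cost per iteration. They proved that it converges to a Karush-Kuhn-Tucker (KKT) point when its fixed points are discrete. They also showed that, at an interior limit, the ratio of MM to EM surrogate curvature averages $2/m$ over the coordinates. This explains the advantage of MM in their experiments, but it bounds neither the spectral radius of the algorithm map nor the number of iterations from a given start. For diagonal kernels their update is the Itakura-Saito update of nonnegative matrix factorization with one factor fixed \citep{FI}. Omitting its square root gives an older fixed point iteration \citep{Harville,Schall,MacKay}. Other theory gives grounds for optimism. \citet{ZUR} show that in large samples a linear covariance likelihood is, with high probability, concave on a region containing its maximum. \citet{KKS} give nonasymptotic rates for EM in exponential families, with bounds on the optimality gap under convexity assumptions.

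Exponential lower bounds are known for related iterations on other problems. They include softmax policy gradient \citep{LWCC}, and fictitious play and multiplicative weights in potential games \citep{PPSC,APPS}. The last two papers are the closest to ours in method. They divide a trajectory into periods and show that a coordinate suppressed in earlier periods takes still longer to recover, a phenomenon that goes back to \citet{ML}. We use the same bookkeeping. The new difficulty is that our likelihood is benign: at every point other than the maximum, its gradient makes an acute angle with the direction to the maximum.

In this paper we prove three results. Theorem~\ref{thm:local} shows that for $m\ge2$ the local rate of MM at a nondegenerate interior maximum is at least as good as that of EM. Theorem~\ref{thm:em} gives a global $O(1/t)$ rate for EM, independent of the kernels, when the model fits the data exactly in a sense defined below. Our main result, Theorem~\ref{thm:main}, exhibits correctly specified models to which both theorems apply with high probability, and on which MM needs more than $2^m$ iterations from the all-ones start. All numbers defining these models are polynomially bounded. Hence the convergence theorem of \citet{ZHZL} cannot be sharpened to a bound on the optimality gap after polynomially many iterations, even if the polynomial may depend on $m$, $n$, the condition numbers and scales of the kernels, and the ratios between the start and the solution.

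\section{Preliminaries}

\subsection*{The two algorithms}

Put $q_i=y^T\Omega^{-1}V_i\Omega^{-1}y$ and $h_i=\tr(\Omega^{-1}V_i)$, so that $\partial L/\partial\theta_i=(q_i-h_i)/2$. A superscript $+$ denotes the next iterate. The updates are
\begin{align}
\text{MM:}\quad\theta_i^+&=\theta_i\,(q_i/h_i)^{\alpha}\qquad\text{with }\alpha=\tfrac12,\label{eq:mm}\\
\text{EM:}\quad\theta_i^+&=\theta_i(1+\delta_i),\qquad\delta_i=\theta_i(q_i-h_i)/n.\label{eq:em}
\end{align}
Both commute with the substitution $(V_i,\theta_i)\mapsto(c_iV_i,\theta_i/c_i)$ for constants $c_i>0$. Write $\psi(u)=u-1-\ln u$. Up to a constant, the EM surrogate is $\vartheta\mapsto-\frac n2\sum_i(\ln\vartheta_i+\theta_i^+/\vartheta_i)$. An EM step therefore satisfies
\begin{equation}
2[L(\theta^+)-L(\theta)]\ge n\sum_i\psi(1+\delta_i).\label{eq:gain}
\end{equation}

We use two results of \citet{ZHZL}. By their Theorem~1, if the fixed points of the MM map form a discrete set, then MM converges from any positive start to a KKT point. By their Theorem~2, at a positive stationary point the MM and EM surrogates have diagonal Hessians with entries $-h_i/\theta_i$ and $-n/(2\theta_i^2)$, respectively. The matrices
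\[
P_i=\theta_i\Omega^{-1/2}V_i\Omega^{-1/2},\qquad\sum_iP_i=I,
\]
will appear in the next two sections.

\subsection*{Exact fits}

\begin{assumption}\label{as:fit}
The $V_i$ are linearly independent, and there is a positive vector $\hat\theta$ such that $\hat\Omega=\sum_i\hat\theta_iV_i$ satisfies $y^T\Omega^{-1}y=\tr(\Omega^{-1}\hat\Omega)$ for all positive $\theta$.
\end{assumption}

In other words, $L$ is the expected log-likelihood under the parameter $\hat\theta$. The models of Section~\ref{sec:slow} satisfy this assumption with high probability in finite samples.

\begin{lemma}\label{lem:fit}
Under Assumption~\ref{as:fit}, $\hat\theta$ is the global maximum of $L$ and its only KKT point. The Hessian there is negative definite.
\end{lemma}
\begin{proof}
Let $\Delta=\Omega^{-1/2}\hat\Omega\Omega^{-1/2}-I$ have eigenvalues $\lambda_k$. Then
\begin{equation}
f(\theta):=2[L(\hat\theta)-L(\theta)]=\sum_k\psi(1+\lambda_k)\ge0.\label{eq:f}
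\end{equation}
Differentiating the assumed identity gives $q_i=\tr(\Omega^{-1}V_i\Omega^{-1}\hat\Omega)$, and so
\begin{equation}
\theta_i(q_i-h_i)=\tr(P_i\Delta),\qquad\sum_i(\hat\theta_i-\theta_i)(q_i-h_i)=\|\Delta\|_F^2.\label{eq:angle}
\end{equation}
At a KKT point the last sum is nonpositive. Thus $\Delta=0$, and $\theta=\hat\theta$ by linear independence. The Hessian at $\hat\theta$ is $-\frac12$ times the Gram matrix of the linearly independent matrices $\hat\Omega^{-1/2}V_i\hat\Omega^{-1/2}$.
\end{proof}

\subsection*{A likelihood ridge}

Our construction needs two diagonal kernels between which MM is indifferent, meaning that they have the same ratio $q_i/h_i$ at every mixture. We first produce them for a continuum of observations, all with response $1$. The variable $X^3$ below has the law of \citet{Lamperti} with index $1/3$, and the two transforms in the proof form a Markov-Krein pair \citep{Kerov}.

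\begin{lemma}\label{lem:ridge}
Let $X>0$ have density $3\sqrt3/[2\pi(1+x+x^2)]$, and put
\[
A=\frac{(1+X+X^2)^2}{3X^3(1+X)},\qquad B=X^3A .
\]
Then $A,B\ge1/3$ and $A^3B,\,AB^3\ge1.47$. For $a,b>0$ and $e\in\{A,B\}$,
\begin{equation}
\E\frac{e}{(aA+bB)^2}=(a^{1/3}+b^{1/3})^{-3}\,\E\frac{e}{aA+bB}.\label{eq:ridge}
\end{equation}
\end{lemma}
\begin{proof}
The map $X\mapsto1/X$ preserves the law of $X$ and exchanges $A$ and $B$, so it suffices to prove one claim from each symmetric pair. With $u=X^2/(1+X+X^2)$ we have $1/A\le3u\le3$ and $1/(A^2B)=[3u(1-u)]^3$. Hence
\[
1/(A^3B)\le81u^4(1-u)^3\le81\cdot4^4\cdot3^3/7^7<0.68 .
\]

The functions $F_1(a)=a^{-2/3}(1+a^{1/3})^{-1}$ and $F_2(a)=(1+a^{1/3})^{-3}$ are analytic off $(-\infty,0]$, vanish at infinity, and are $O(|a|^{-2/3})$ at zero. Cauchy's formula on a keyhole contour gives
\[
F_l(a)=\frac1\pi\int_0^\infty\frac{-\operatorname{Im}F_l(-x^3+\mathrm i0)}{a+x^3}\,3x^2\,dx .
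\]
The two numerators are $\sqrt3/[2x^2(1+x+x^2)]$ and $3\sqrt3\,x(1+x)/[2(1+x+x^2)^3]$. Therefore $F_1(a)=\E[A/(aA+B)]$ and $F_2(a)=\E[1/(aA+B)]$. The identity $-F_2'=F_1F_2$ is \eqref{eq:ridge} for $e=A$ and $b=1$. Homogeneity gives all $b$.
\end{proof}

The next lemma reduces the continuum to logarithmically many values. Set $\kappa=10^{-6}$ and
\[
Y(a,b)=\left[\frac{(a+\kappa b)^{1/3}+(b+\kappa a)^{1/3}}{1.01}\right]^3,\qquad Y(1,0)=Y(0,1)=1 .
\]

\begin{lemma}\label{lem:finite}
For small $\eta>0$ there are $K=O(\ln(1/\eta))$ triples $(p_k,A_k,B_k)$ with the following properties. The $p_k$ are positive integer multiples of $\eta^2$ with sum $1+O(\eta)$, and
\[
\tfrac14\le A_k,B_k\le\eta^{-1},\qquad\kappa\le A_k/B_k\le\kappa^{-1},\qquad A_k^3B_k,\ A_kB_k^3\ge1.3 .
\]
For $e\in\{A,B\}$, uniformly in $a,b\ge0$ with $a+b>0$,
\begin{equation}
\sum_k\frac{p_ke_k}{(aA_k+bB_k)^2}=\frac{1+O(\eta)}{Y(a,b)}\sum_k\frac{p_ke_k}{aA_k+bB_k}.\label{eq:flat}
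\end{equation}
\end{lemma}
\begin{proof}
Replace $(A,B)$ by $1.01^{-3}(A+\kappa B,\,B+\kappa A)$. Then \eqref{eq:ridge} holds with the factor $1/Y(a,b)$. Since $1.47/1.01^{12}>1.3$, all the stated inequalities hold except the upper bound $\eta^{-1}$. By homogeneity take $a+b=1$. Both expectations now lie between positive constants, so additive errors $O(\eta)$ are harmless.

Wherever $\max(A,B)>\eta^{-1}$, scale the pair down until its maximum equals $\eta^{-1}$. Both entries remain at least $\kappa/\eta$, so the other inequalities survive. The ratio $e/(aA+bB)$ is unchanged, and $e/(aA+bB)^2$ changes by $O(\eta)$.

In terms of $U=(A-B)/(A+B)$ and $G=2/(A+B)\le4$, the two integrands are
\[
\frac{1\pm U}{1+(a-b)U}\qquad\text{and}\qquad\frac{G(1\pm U)}{[1+(a-b)U]^2}.
\]
Because $|U|\le(1-\kappa)/(1+\kappa)$, their power series in $U$ can be cut off at a degree $d=O(\ln(1/\eta))$ with uniform error $\eta$. The mean of the bounded random vector $(U^s,GU^s)_{0\le s\le d}$ lies in the convex hull of its range. By Carath\'eodory's theorem it is a convex combination of at most $2d+3$ of its values. Take the corresponding pairs $(A_k,B_k)$, and round their positive weights up to multiples of $\eta^2$.
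\end{proof}

\section{MM versus EM near a maximum}

Let $\rho_{\rm MM}$ and $\rho_{\rm EM}$ be the spectral radii of the differentials of the two algorithm maps at a common fixed point.

\begin{theorem}\label{thm:local}
Let $m\ge2$ and let all $V_i$ be positive definite. At a positive stationary point of $L$ with negative definite Hessian, $\rho_{\rm MM}\le\rho_{\rm EM}<1$.
\end{theorem}
\begin{proof}
Let $v=\Omega^{-1/2}y$, $w_i=\tr(P_i)/n$, and $W=\operatorname{diag}(w)$. The $w_i$ are positive and sum to one, and stationarity says that $v^TP_iv=nw_i$. The positive definite matrix
\[
H_{ij}=-\frac{\theta_i\theta_j}{n}\frac{\partial^2L}{\partial\theta_i\partial\theta_j}=\frac1n\Big[v^TP_iP_jv-\tfrac12\tr(P_iP_j)\Big]
\]
therefore satisfies $H\mathbf1=w/2$. In relative coordinates the differentials of \eqref{eq:mm} and \eqref{eq:em} are $I-W^{-1}H$ and $I-2H$. Minorization and the surrogate Hessians quoted above give $H\preceq W$ and $H\preceq I/2$. Thus $\rho_{\rm EM}=1-2\lambda_{\min}(H)$ and $\rho_{\rm MM}=1-\lambda$, where $\lambda$ is the least eigenvalue of $W^{-1}H$.

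The vector $\mathbf1$ is an eigenvector of $W^{-1}H$ with eigenvalue $1/2$. If $\lambda=1/2$, then $2\lambda_{\min}(H)\le2\,\mathbf1^TH\mathbf1/m=1/m\le\lambda$. Otherwise an eigenvector $u$ for $\lambda$ has $w^Tu=0$. In this case $u^TWu$ is the variance of the distribution with mass $w_i$ at $u_i$, so
\[
u^TWu\le\tfrac14(\max_iu_i-\min_iu_i)^2\le\tfrac12\|u\|^2 .
\]
Again $2\lambda_{\min}(H)\le2\lambda\,u^TWu/\|u\|^2\le\lambda$.
\end{proof}

\section{Global convergence of the EM algorithm}

Like \citet{KKS}, we measure progress by the complete data Kullback-Leibler divergence. Identity \eqref{eq:angle} takes the place of convexity.

\begin{theorem}\label{thm:em}
Suppose Assumption~\ref{as:fit} holds. For a positive start $\theta^{(0)}$, put $D=\sum_i\psi(\hat\theta_i/\theta_i^{(0)})$ and $N=nD(4D+5)$. The EM iterates converge to $\hat\theta$, and
\[
L(\hat\theta)-L(\theta^{(t)})\le\frac{N}{2t}\qquad\text{for all }t\ge\max(4N,1).
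\]
\end{theorem}
\begin{proof}
Let $b_i=\hat\theta_i/\theta_i$ and $\Phi=n\sum_i\psi(b_i)$. From $b_i^+=b_i/(1+\delta_i)$ and \eqref{eq:angle},
\begin{equation}
\Phi^+-\Phi=-\|\Delta\|_F^2+R-n\sum_i\psi(1+\delta_i),\qquad R=n\sum_i\frac{b_i\delta_i^2}{1+\delta_i}.\label{eq:phi}
\end{equation}
We bound $R$ in two ways. First, $\tr P_i\le n$ and $\sum_ib_iP_i=I+\Delta$. The Cauchy-Schwarz inequality in an eigenbasis of $\Delta$ gives
\[
R\le\sum_ib_i\frac{[\tr(P_i\Delta)]^2}{\tr[P_i(I+\Delta)]}\le\sum_ib_i\tr[P_i\Delta^2(I+\Delta)^{-1}]=\|\Delta\|_F^2 .
\]
Hence $\Phi$ never increases. As $\psi(b)\ge b/2-1$, both $b_i$ and $b_i^+$ are at most $2D+2$ at every step. Second, $\psi(1+\delta)\ge\delta^2/[2\max(1,1+\delta)]$. With \eqref{eq:gain} this yields
\[
R\le(4D+4)\,n\sum_i\psi(1+\delta_i)\le(4D+4)(f-f^+).
\]

The quantity $\Phi/2$ is the divergence between the laws of $m$ independent $N(0,\hat\theta_iV_i)$ vectors and of $m$ independent $N(0,\theta_iV_i)$ vectors. The quantity $f/2$ is the divergence between their sums. Thus $f(\theta^{(0)})\le nD$ by the data processing inequality. Summing \eqref{eq:phi} now gives $\sum_s\|\Delta^{(s)}\|_F^2\le N$.

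For $t\ge\max(4N,1)$, some $s<t$ has $\|\Delta^{(s)}\|_F^2\le N/t\le1/4$. Since $\psi(1+\lambda)\le\lambda^2$ for $|\lambda|\le1/2$, equation \eqref{eq:f} and the ascent property imply $f(\theta^{(t)})\le N/t$. Finally, $f\to0$ forces $\Omega^{(t)}\to\hat\Omega$ and hence $\theta^{(t)}\to\hat\theta$.
\end{proof}

\section{Slow convergence of the MM algorithm}\label{sec:slow}

In this section the exponent $\alpha>0$ in \eqref{eq:mm} is arbitrary but fixed. We define the model and prove two lemmas leading to Theorem~\ref{thm:main}.

The model has a few \emph{target} components, which generate almost all of the variance, and a long chain of \emph{decoy} components. The decoys dominate the fit one after another, each for about three times as long as its predecessor. Their kernels alternate between the patterns $A$ and $B$ of Lemma~\ref{lem:finite}. The ridge allows the fit to pass from one pattern to the other with almost no change in likelihood. Some targets are growing at every moment, but a target that grows under one pattern shrinks more than three times as fast under the other. As for a population in a fluctuating environment \citep{LC}, its fate is decided by a geometric mean.

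Constants $c>0$ and those implied by $O(\cdot)$ depend only on $\alpha$. We choose an integer $j_0$ large in terms of these constants, and then take $m$ large in terms of $j_0$. Put
\[
\eta=m^{-3},\qquad\zeta=m^{-10},\qquad\varepsilon=m^{-20}.
\]

\subsection*{The model}

Take the $K=O(\ln m)$ triples of Lemma~\ref{lem:finite}. There are $K$ targets, and there are $m-K$ decoys labeled $j=j_0,\dots,J$, where $J=j_0+m-K-1\le2m$. Let $e_{jk}=A_k$ for even $j$ and $e_{jk}=B_k$ for odd $j$.

The observations fall into classes $(l,k)$ with $l\in\{0,1,2\}$ and $1\le k\le K$. Class $(0,k)$ has $\nu p_k$ observations, and classes $(1,k)$ and $(2,k)$ have $\nu p_k/200$ each, where $\nu=200(m-3K+1)\eta^{-2}\varepsilon^{-7}$. Thus $n$ is polynomial in $m$. All kernels are diagonal. Provisionally, target $k$ has entry $1$ on class $(0,k)$ and $0$ elsewhere, while decoy $j$ has on class $(l,k)$ the entry
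\[
c_{lj}e_{jk},\qquad c_{0j}=1,\quad c_{1j}=j+2,\quad c_{2j}=1/j .
\]
These decoy entries lie between $c/m$ and $O(m^4)$.

We perturb the kernels to make them positive definite and linearly independent. Split one class into $m-3K+1$ equal parts. This gives $m$ \emph{groups} in all, each of integer size $n_g\ge\varepsilon^{-7}$. Let $M_0$ be the $m\times m$ matrix of provisional entries, with rows for groups and columns for components. Take a singular value decomposition $M_0+\varepsilon\mathbf1\mathbf1^T=Q_1\Sigma Q_2^T$, and put
\[
M=M_0+\varepsilon\mathbf1\mathbf1^T+\tfrac\varepsilon2Q_1Q_2^T .
\]
Every entry of $M-M_0$ lies in $[\varepsilon/2,3\varepsilon/2]$, and $\|M^{-1}\|\le2/\varepsilon$. The kernel $V_i$ has entry $M_{gi}$ on group $g$.

The true parameter $\theta^*$ equals $1$ for targets and $\varepsilon$ for decoys. Let $s_g$ be the mean squared response in group $g$. We use the standard bound $\Pr(|\chi^2_d/d-1|>x)\le2e^{-dx^2/8}$ for $0<x<1$. It shows that, with probability at least $1-e^{-m}$, every $s_g$ is within a factor $1\pm\varepsilon^3$ of $(M\theta^*)_g$. We work on this event from now on. For a group in class $(l,k)$,
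\begin{equation}
s_g=\mathbf1\{l=0\}+O(\varepsilon m^5).\label{eq:data}
\end{equation}
The vector $\hat\theta=M^{-1}s$ is within $O(\varepsilon^2\sqrt m)$ of $\theta^*$ and is therefore positive. Because $y^T\Omega^{-1}y=\sum_gn_gs_g/(M\theta)_g=\tr(\Omega^{-1}\hat\Omega)$, Assumption~\ref{as:fit} holds.

Finally, define a reference point $\theta^\circ$. It equals $1$ for decoy $j_0$, $\zeta m^{-j_0^5}$ for the other decoys, and $\zeta m^{-j_0^8}$ for the targets. We consider any start whose coordinates are within a factor $m$ of those of $\theta^\circ$. Rescaling the kernels will later turn $\theta^\circ$ into the all-ones vector.

\subsection*{A single iteration}

Let $z$ be the sum of the decoy variances. The \emph{share} of any component $i$ is $x_i=\theta_i/z$, and its \emph{rate} is $\alpha^{-1}\ln(x_i^+/x_i)$. For decoy labels $r$ and $j$, define
\[
\gamma_{rj}=\ln\left[1+\frac{(r-j)(r-j-2)}{202\,(j+2)\,r}\right].
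\]

\begin{lemma}\label{lem:step}
Let $j_0\le j<J$. Suppose $\theta$ is positive and all shares other than those of decoys $j$ and $j+1$ are at most $\zeta$.
\begin{itemize}
\item[(a)] Every rate is bounded above by a constant. The rate of a decoy $r>j$ is at least $-O(\ln r)$.
\item[(b)] The rate of decoy $j+1$ exceeds that of decoy $j$ by at least $c/j^2$.
\item[(c)] If also $x_{j+1}\le\zeta$, then decoy $r$ has rate $-\gamma_{rj}+O(\eta)$, and target $k$ has rate $-\ln(e_{jk}/1.01)+O(\eta)$.
\end{itemize}
\end{lemma}
\begin{proof}
Multiplying $\theta$ by a scalar changes all ratios $q_i/h_i$ by a common factor, so we may take $z=1$. Put $a=x_j$ and $b=x_{j+1}$, so that $a+b=1+O(m\zeta)$, and let
\[
\omega_{lk}=a\,c_{lj}e_{jk}+b\,c_{l,j+1}e_{j+1,k}\ge c/m .
\]
The other components and the perturbation add $O(m^5\zeta)$ to each fitted variance. Hence the fitted variance is $\omega_{lk}[1+O(\eta)]$ throughout class $(l,k)$.

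For a decoy $r$, define
\[
h_{lr}=\sum_k\frac{p_kc_{lr}e_{rk}}{\omega_{lk}},\qquad R_r=\frac{h_{1r}+h_{2r}}{h_{0r}} .
\]
Since $A_k/B_k$ is bounded above and below, $h_{0r}$ lies between positive constants and $R_r=O(r/j+j/r)$. We have $h_r/\nu=[1+O(\eta)]\,h_{0r}(1+R_r/200)$. By \eqref{eq:data}, the classes with $l\ne0$ contribute $O(\varepsilon m^{11})$ to $q_r/\nu$. By \eqref{eq:flat}, the remaining classes contribute $[1+O(\eta)]\,h_{0r}/Y(a,b)$. Therefore
\begin{equation}
\frac{q_r}{h_r}=\frac{1+O(\eta)}{Y(a,b)\,(1+R_r/200)}.\label{eq:mult}
\end{equation}
For target $k$, the perturbation of its kernel adds $O(\varepsilon m^2)$ to both $q/\nu$ and $h/\nu$. The main terms $p_k/\omega_{0k}^2$ and $p_k/\omega_{0k}$ are at least $\eta^4$. Its ratio $q/h$ is thus $[1+O(\eta)]/\omega_{0k}$.

All these ratios are bounded above, and those of decoys $j$ and $j+1$ are bounded below. So $z^+$ lies between positive constants, and (a) follows.

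In case (c), $Y(a,b)=1+O(\eta)$, and up to a factor $1+O(\eta)$,
\[
R_r=\frac{r+2}{j+2}+\frac jr=2+\frac{(r-j)(r-j-2)}{(j+2)\,r}.
\]
In particular $z^+=1.01^{-\alpha}[1+O(\eta)]$. This gives (c).

For (b), let $\phi_{lk}=b\,c_{l,j+1}e_{j+1,k}/\omega_{lk}$ and $\phi_k=\phi_{0k}$. Then $b\,h_{l,j+1}=\sum_kp_k\phi_{lk}$ and $a\,h_{lj}=\sum_kp_k(1-\phi_{lk})$. Direct calculation shows that
\[
\phi_{1k}-\phi_k=\frac{\phi_k(1-\phi_k)}{j+2+\phi_k},\qquad\phi_{2k}-\phi_k=-\frac{\phi_k(1-\phi_k)}{j+1-\phi_k}.
\]
The numbers $\phi_k$ and $1-\phi_k$ are within constant factors of $b$ and $a$, respectively. Hence $S=\sum_kp_k(2\phi_k-\phi_{1k}-\phi_{2k})\ge c\,ab/j^2$, and
\[
R_j-R_{j+1}=\frac{S}{\sum_kp_k(1-\phi_k)}+\frac{S}{\sum_kp_k\phi_k}\ge\frac c{j^2}.
\]
Since $R_j=O(1)$ and $\eta j^2=O(1/m)$, part (b) follows from \eqref{eq:mult}.
\end{proof}

\subsection*{The trajectory}

Let each update last $\alpha$ units of time. \emph{Period $j$} begins at an iterate where every share except that of decoy $j$ is below $\zeta$. The start is such an iterate for $j=j_0$. A period has two stages. The \emph{wait} ends at the first iterate where a share other than $x_j$ is at least $\zeta$. Its duration $T_j$ is finite by Lemma~\ref{lem:step}(c), because $\gamma_{j+1,j}\le-c/j^2$. The \emph{handover} then runs until $x_j<\zeta$.

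Suppose it is decoy $j+1$ that ends the wait. Then $\ln(x_{j+1}/x_j)$ starts the handover at $\ln\zeta$ or above, and the handover is over once it exceeds $-\ln\zeta$. By Lemma~\ref{lem:step}(b), the handover can run for at most $O(j^2\ln m)$ units of time while the remaining shares stay below $\zeta$. By Lemma~\ref{lem:step}(a), no log share rises by more than $O(j^2\ln m)$ in that time.

\begin{lemma}\label{lem:path}
The iterates pass through periods $j_0,\dots,J-1$ in order. Throughout period $j$, all shares other than $x_j$ and $x_{j+1}$ stay below $\zeta$. Moreover, $T_j\ge c\,j_0^7\,2.9^{\,j-j_0}\ln m$.
\end{lemma}
\begin{proof}
Normalize the waits by
\[
u_s=\frac{T_{j_0+s}}{202\,(j_0+s+2)(j_0+1)\,j_0^5\ln m},\qquad u_{-1}=0 .
\]
We prove the lemma by induction on $j=j_0+s$, together with the estimates
\begin{equation}
(u_0,u_1,u_2)=(1,1,4)+O(1/j_0),\qquad|u_s/u_{s-1}-3|\le0.01\quad(s\ge3).\label{eq:ind}
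\end{equation}
These imply the stated lower bound on $T_j$, and in particular
\begin{equation}
T_j\ge c\,j_0^3\,j^4\ln m.\label{eq:long}
\end{equation}
Assume that all the assertions hold for the periods before $j$.

\emph{A recurrence for the waits.} Follow decoy $r=j+1$. Initially $\ln(x_r/\zeta)=-j_0^5\ln m+O(\ln m)$. By Lemma~\ref{lem:step}(a), the earlier handovers change this quantity by $O(j^4\ln m)$ in total. During wait $i=j-v$ the rate of decoy $r$ is
\[
-\gamma_{ri}+O(\eta)=\frac{1-v^2+O((v+1)^4/j_0)}{202\,(i+2)\,r}.
\]
Here we used $|\ln(1+x)-x|\le x^2$ for $x\ge-1/2$, and $\eta r^2=O(1/m)$. At the end of wait $j$, $\ln(x_r/\zeta)$ is bounded above by a constant. It is also nonnegative if decoy $r$ ends the wait. Add these contributions and multiply by $r/[(j_0+1)j_0^5\ln m]$. The result is
\begin{equation}
\sum_{v=0}^s(1-v^2)u_{s-v}\le1+\beta_s,\qquad
|\beta_s|\le\frac{O(1)}{j_0}\Big[(s+1)^5+\sum_{v=0}^s(v+1)^4u_{s-v}\Big],\label{eq:conv}
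\end{equation}
and $\beta_s$ can be chosen to give equality if decoy $j+1$ ends the wait. By induction, equality holds at all smaller indices.

Since $\sum_{v\ge0}(1-v^2)\xi^v=(1-3\xi)/(1-\xi)^3$, the third backward difference of the left side of \eqref{eq:conv} is $u_s-3u_{s-1}$. The third difference of the sequence equal to $1$ for $s\ge0$ and to $0$ for $s<0$ is $(\chi_0,\chi_1,\chi_2,\chi_3,\dots)=(1,-2,1,0,\dots)$. The earlier $u$'s grow geometrically by \eqref{eq:ind}, so $\beta_s,\dots,\beta_{s-3}$ are all $O((1+u_{s-1}+u_s)/j_0)$. Consequently
\begin{equation}
u_s-3u_{s-1}\le\chi_s+O\big((1+u_{s-1}+u_s)/j_0\big),\label{eq:rec}
\end{equation}
again with equality if decoy $j+1$ ends the wait.

For large $j_0$, inequality \eqref{eq:rec} proves the upper bound on $u_s$ in \eqref{eq:ind}. Thus $T_j=O(j_0^7\ln m)$ for $s\le2$, $T_j\le5T_{j-1}$ for $s\ge1$, and $T_j\le3.05\,T_{j-1}$ for $s\ge3$. Equality in \eqref{eq:rec} proves the lower bound in \eqref{eq:ind}.

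It remains to control the other shares. In each of the three cases below, the bound up to the end of wait $j$ uses only the upper bounds on $T_j$ and the induction hypothesis. So decoy $j+1$ does end the wait. Then \eqref{eq:ind} and \eqref{eq:long} hold for $T_j$, and we may use them during handover $j$.

\emph{Decoys $r<j$ and $r\ge j+3$.} For these decoys $(r-j)(r-j-2)/r\ge3/(j+3)$, so their rates during the wait are at most $-c/j^2$. Their log shares fall by at least $cT_j/j^2$. By \eqref{eq:long}, the gain of $O(j^2\ln m)$ in the handover is less than half of this loss.

\emph{Decoy $j+2$, if present.} When $j=j_0$, it begins the period with $\ln(x_{j+2}/\zeta)\le-(j_0^5-2)\ln m$. When $j>j_0$, it belonged to the previous case in period $j-1$, and so it begins with $\ln(x_{j+2}/\zeta)\le-cT_{j-1}/j^2$. Since $\gamma_{j+2,j}=0$, it gains at most $O(\eta T_j+j^2\ln m)$ during period $j$. In both situations this is too little to reach $\zeta$, by the upper bounds on $T_j$ and by \eqref{eq:long} for $T_{j-1}$.

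\emph{Target $k$.} The numbers $\ell_i=\ln(e_{ik}/1.01)$ alternate between two values $\ell^-\le\ell^+$. Lemma~\ref{lem:finite} gives $\ell^-\ge-1.4$ and $3\ell^-+\ell^+\ge0.2$. Hence
\begin{equation}
\ell^+-3.05\max(-\ell^-,0)\ge0.05 .\label{eq:slack}
\end{equation}
During the first three periods the log share rises by $O(j_0^7\ln m)$. This is less than its initial distance from $\ln\zeta$, which is at least $(j_0^8-2)\ln m$. Beginning with period $j_0+2$ or $j_0+3$, arrange the periods in pairs $(i,i+1)$ with $\ell_i=\ell^+$. During wait $i$ the log share falls steadily, by $[\ell^+-O(\eta)]T_i$ in all. During wait $i+1$ it rises by at most $3.05\,T_i[\max(-\ell^-,0)+O(\eta)]$. The two handovers add $O(i^2\ln m)$. By \eqref{eq:slack} and \eqref{eq:long}, the share never exceeds its value at the beginning of the pair.

This completes the induction.
\end{proof}

\begin{theorem}\label{thm:main}
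Fix $\alpha>0$. There is a constant $C$ such that for every sufficiently large $m$ there exist a sample size $n\le m^C$, linearly independent diagonal kernels $V_1,\dots,V_m$ with diagonal entries in $[m^{-C},m^C]$, and a parameter $\theta^*\in[m^{-C},m^C]^m$ with the following property. If $y\sim N(0,\sum_i\theta_i^*V_i)$, then with probability at least $1-e^{-m}$ the statements below hold for every start $\theta^{(0)}\in[1/m,m]^m$.
\begin{itemize}
\item[(a)] The log-likelihood has exactly one KKT point $\hat\theta$. It is the global maximum, it is positive, and its Hessian is negative definite.
\item[(b)] The EM iterates satisfy $L(\hat\theta)-L(\theta^{(t)})\le m^C/t$ for all $t\ge m^C$.
\item[(c)] The iterates \eqref{eq:mm} with exponent $\alpha$ satisfy
\[
L(\hat\theta)-L(\theta^{(t)})\ge\frac{n\ln m}{500}\qquad\text{for all }t\le2^m .
\]
\item[(d)] For $\alpha=1/2$, both algorithms converge to $\hat\theta$, and $\rho_{\rm MM}\le\rho_{\rm EM}<1$ there.
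\end{itemize}
\end{theorem}
\begin{proof}
Take the model above and replace $V_i$ by $\theta_i^\circ V_i$. Starts in $[1/m,m]^m$ then correspond to the starts we have considered, and all entries and parameters are bounded above and below by fixed powers of $m$. Part (a) is Lemma~\ref{lem:fit}. Part (b) is Theorem~\ref{thm:em}, since $n$ and $D$ are polynomially bounded.

For (c) and (d), return to the original scaling. By Lemma~\ref{lem:path}, the periods last at least $2.9^{\,m-O(\ln m)}>2^m$ iterations. At each of these iterates, the proof of Lemma~\ref{lem:step} shows that the fitted variance in class $(l,k)$ is $z\omega_{lk}[1+O(\eta)]$, where $\omega_{1k}\ge\omega_{0k}$. Equation \eqref{eq:f} reads
\[
L(\hat\theta)-L(\theta)=\tfrac12\sum_gn_g\,\psi\big(s_g/(M\theta)_g\big).
\]
Fix $k$ and apply \eqref{eq:data}. If $z\omega_{0k}\le1/(2m)$, the argument of $\psi$ is at least $m$ throughout class $(0,k)$. Otherwise it is at most $1/m$ throughout class $(1,k)$. In either case $\psi\ge\ln m-1$ for at least $\nu p_k/200$ observations. Because $n=1.01\,\nu\sum_kp_k$, the gap is at least $n(\ln m-1)/404$. This proves (c).

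For (d), a fixed point of the MM map with support $\mathcal I$ is a zero of the partial gradient $\nabla_{\mathcal I}L$, which equals
\[
\tfrac12M_{\mathcal I}^T\operatorname{diag}\!\big(n_g/(M\theta)_g^2\big)\,(s-M\theta).
\]
Here $M_{\mathcal I}$ consists of the columns of $M$ indexed by $\mathcal I$. The derivative of this expression in $s$ is surjective because $M$ is invertible. By the parametric form of Sard's theorem, for almost every $s$ its zeros with support $\mathcal I$ are isolated. They form a semialgebraic set and are therefore finite in number. As $s$ has a density, the MM map almost surely has finitely many fixed points. Theorem~1 of \citet{ZHZL} and part (a) now show that MM converges to $\hat\theta$. Theorems~\ref{thm:local} and~\ref{thm:em} supply the remaining claims.
\end{proof}

The proof of (c) uses only the shares. It therefore remains valid if every update is followed by an arbitrary common rescaling of the components, for instance by maximization of the likelihood over the total variance.

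\section{Discussion}

For positive definite kernels, the advantage of MM over EM near a nondegenerate interior maximum holds for every $m\ge2$, but it does not extend to the full trajectory. The obstacle in Theorem~\ref{thm:main} is not misspecification, a spurious mode, or exponentially poor conditioning. It is the form of the update. Identity \eqref{eq:angle} is linear in the scores $q_i-h_i$, and Theorem~\ref{thm:em} turns it into steady progress for EM. MM accumulates the quantities $\ln(q_i/h_i)$ instead, and their time averages can be negative for all the targets at once.

The theorem is a worst-case statement. We have made no attempt to reduce $C$, which is very large, and the result does not contradict the good performance of MM on ordinary data. Its proof relies on components becoming extremely small. It does not cover implementations that impose a positive floor, as is common in matrix factorization \citep{GG}, nor quasi-Newton acceleration, nor hybrids of EM and MM. We leave open whether an exponential lower bound holds for kernels with uniformly bounded condition numbers, and whether exponentially many MM iterations always suffice on polynomially bounded instances satisfying Assumption~\ref{as:fit}.

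\end{document}
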